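# Local minima at every level of the error surface of ReLU networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A popular explanation for the success of neural network training comes from the theory of spin glasses. It says that local minima may be numerous, but that in high dimension they all lie in a low band near the global minimum. The known counterexamples use hand-made datasets or special target networks, or else they are flat minima. We show that the explanation fails on random data. Take $N$ Gaussian inputs in dimension $d$, with $d^{C_0}\le N\le \exp(d^{1/10})$, and a one-hidden-layer ReLU network of any width between $N\log^3N/d$ and $(1-\varepsilon)N$. Such a network can fit arbitrary labels. We prove that, with high probability and for all bounded non-degenerate labelings at once, the losses of its strict local minima fill the whole range from zero to the loss of the zero predictor. We also determine which bounded prediction vectors these minima can approach.

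## 1 Introduction

Neural networks are trained by local methods on non-convex losses, and the training usually works. One of the most influential accounts of this compares the error surface with the energy of a spherical spin glass. That energy has exponentially many local minima, yet with overwhelming probability none lies above a certain low threshold. If networks behaved in the same way, it would matter little which local minimum the training found.

The comparison is a claim about typical data and large models, so a carefully built dataset does not refute it. Neither does a minimum made of dead or duplicated neurons, which can be left along a path of constant loss. This leaves the following question.

> When the inputs are random and high-dimensional, the labels are not chosen by an adversary, and the network has many more parameters than samples, must every strict local minimum have small loss?

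We answer it in the negative. The answer is the same for pure noise, for labels produced by a noiseless teacher, and even for constant labels. Strict local minima occur at every level of the loss and at essentially every width from the interpolation threshold up to $N$.

The proof has two parts. We show that a Gaussian sample contains a rich supply of *traps*, which are positions where a neuron is held by $d$ inputs lying on its hyperplane. We also show that trapped neurons alone can build any prediction satisfying one obvious orthogonality relation.

## 2 Literature Review

The spin-glass picture was proposed for neural networks by Dauphin et al. (2014). Choromanska et al. (2015a) derived it from the results of Auffinger et al. (2013) under independence assumptions that real networks violate. Choromanska et al. (2015b) posed the removal of those assumptions as an open problem. We show that the central consequence of the picture, the absence of local minima at high loss, is false for one-hidden-layer ReLU regression with Gaussian inputs.

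Several results support optimism. At width at least $N$ there are no spurious valleys (Venturi et al., 2019) and no bad basins (Li et al., 2022). Width $4\lceil N/d\rceil$ already suffices to fit inputs in general position (Bubeck et al., 2020). In such mildly overparameterized networks, bad *differentiable* local minima are rare in various senses (Soudry and Carmon, 2016; Soudry and Hoffer, 2017; Karhadkar et al., 2024). Our minima are non-differentiable, so they are consistent with these results.

On the negative side, Yun et al. (2019a) construct bad local minima on essentially every dataset, but those minima are flat. Safran and Shamir (2018), Huang et al. (2026) and Zimmermann et al. (2026) study bad minima of population losses for particular teachers. Wang et al. (2026) count sharp spurious minimizers of a nonsmooth empirical risk in fixed dimension.

The closest earlier work is that of Sharifnassab et al. (2020). They construct strict bad minima of ReLU networks at widths up to $N-2d+2$, for inputs and labels designed for the purpose. The idea of holding a neuron by data points on its kink is theirs; related optimality conditions appear in Laurent and von Brecht (2018) and Yun et al. (2019b). Here the inputs are random, the labels are arbitrary, and the loss is prescribed. Other borrowed techniques are credited where they are used.

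## 3 Local minima at every level

### 3.1 The setting

Let $x_1,\dots,x_N$ be independent samples from the standard Gaussian measure $\gamma$ on $\mathbb R^d$, and put $\tilde x_i=(x_i,-1)$. A neuron $u=(w,b)\in\mathbb R^{d+1}$ has the feature vector
$$F(u)=\big(\mathrm{ReLU}(\tilde x_i\cdot u)\big)_{i\le N}.$$
For parameters $\theta=(a_j,u_j)_{j\le m}$ and labels $y\in\mathbb R^N$, the predictions and the loss are
$$f(\theta)=\sum_{j=1}^m a_jF(u_j),\qquad \mathcal L(\theta)=\|f(\theta)-y\|^2 .$$
The rescalings $(a_j,u_j)\mapsto(a_j/s_j,s_ju_j)$ with $s_j>0$ do not change $f$.

**Definition 1.** A point $\theta$ with all $a_j,u_j$ nonzero is a *strict local minimum* if $\mathcal L(\theta')>\mathcal L(\theta)$ for every $\theta'$ near $\theta$ that is not a rescaling of $\theta$.

The rescalings of such a point form a connected component of a sublevel set, so no path of non-increasing loss leaves them.

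Multiplying all the $a_j$ by a common factor shows that every local minimum satisfies $\langle f,f-y\rangle=0$. For bounded predictions this turns out to be the only restriction.

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Fix $\varepsilon\in(0,1)$, and let $d\to\infty$ with $d^{C_0}\le N\le\exp(d^{1/10})$. With probability $1-o(1)$ over the inputs, simultaneously for*

- *all labels $y\in[-1,1]^N$ with $\|y\|^2\ge\varepsilon N$,*
- *all $\hat y\in[-1,1]^N$ with $\langle\hat y,\hat y-y\rangle=0$,*
- *all widths $m$ with $N\log^3N/d\le m\le(1-\varepsilon)N$,*

*there is a strict local minimum $\theta$ with $\mathcal L(\theta)>0$ and $\|f(\theta)-\hat y\|^2\le\varepsilon N$.*

**Corollary 1.** *With probability $1-o(1)$, for all such $y$ and $m$ and every $\tau\in[0,\|y\|^2]$, there is a strict, non-global local minimum with $|\mathcal L(\theta)-\tau|\le\varepsilon N$.*

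*Proof.* Obtain $\hat y$ from $y$ by setting some coordinates to zero, so that $|\|\hat y-y\|^2-\tau|\le1$. Apply Theorem 1 with $\varepsilon^2/16$ in place of $\varepsilon$. The global minimum is $0$, because $4\lceil N/d\rceil$ ReLU neurons can fit any labels on inputs in general position (Bubeck et al., 2020). ∎

**Remark 1.** The range of widths is nearly the largest possible for an overparameterized network. Below $N/(d+2)$ there are fewer parameters than samples. At a strict local minimum with positive loss, the features are linearly independent and orthogonal to the residual, so $m\le N-1$.

Throughout, $c,C$ denote positive absolute constants, and $C_0$ is chosen after them. A subscript $\kappa$ marks dependence on $\kappa=(\varepsilon/100)^2$. We always take $d$ large. Put $p=d/N$, define $t$ by $\mathbb P(\mathcal N(0,1)\ge t)=p$, and let
$$\omega=\log t,\qquad n=\Big\lfloor\frac{d}{t^2\omega^3}\Big\rfloor,\qquad h=\frac1{t\omega^3}.$$
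Then $t^2\asymp\log N$, $\omega\to\infty$ and $e^{-t^2/2}=p^{1-o(1)}$. For any given $c$ and $C$, a large enough $C_0$ makes $d^Cp^c=o(1)$.

We write $r(S)=\sum_{i\in S}r_i$ and
$$\|e\|_{(n)}=\max\{\langle e,q\rangle:\ \|q\|_\infty\le1,\ \|q\|_1\le n\}.$$
This is the sum of the $n$ largest $|e_i|$. Treating those entries and the remaining ones separately, and using $N\ge n^2$, we get
$$\|e\|_{(n)}\ge n\|e\|/\sqrt{2N}.\tag{1}$$

### 3.2 Trapping a single neuron

**Definition 2.** A neuron $u\ne0$ is *pinned* by $r\in\mathbb R^N$ if $B=\{i:\tilde x_i\cdot u=0\}$ indexes exactly $d$ linearly independent vectors $\tilde x_i$, and there are numbers $0<\lambda_i<r_i$ for $i\in B$ with
$$\sum_{i:\,\tilde x_i\cdot u>0}r_i\tilde x_i+\sum_{i\in B}\lambda_i\tilde x_i=0 .$$
It is a *trap* for $r$ if it is pinned by every $r'$ with $\|r'-r\|\le1/N$ and $\langle r',F(u)\rangle=0$.

**Lemma 1.** *Let $r=f(\theta)-y$. Suppose that every $a_j$ is nonzero, every $u_j$ is pinned by $\operatorname{sign}(a_j)\,r$, and the vectors $F(u_j)$ are linearly independent. Then $\theta$ is a strict local minimum.*

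*Proof.* If $u$ is pinned by $r$ and $u'$ is near $u$, then
$$\langle r,F(u')\rangle=\sum_{i\in B}\big[r_i\,\mathrm{ReLU}(\tilde x_i\cdot u')-\lambda_i\,\tilde x_i\cdot u'\big]\ge0,$$
with equality exactly when $u'$ is a multiple of $u$. Hence $\langle r,f(\theta)\rangle=0$, and for $\theta'$ near $\theta$,
$$\mathcal L(\theta')-\mathcal L(\theta)=2\langle r,f(\theta')\rangle+\|f(\theta')-f(\theta)\|^2\ge0 .$$
Equality forces each $u_j'$ to be a multiple of $u_j$, and it forces $f(\theta')=f(\theta)$. By linear independence, $\theta'$ is then a rescaling of $\theta$. ∎

Fix in advance two disjoint index sets $\Pi^+,\Pi^-$, each of size $\lceil\kappa N\rceil$. We call $\Pi=\Pi^+\cup\Pi^-$ the *pool*.

A vector $r$ is *admissible* if $\|r\|_\infty\le4$ and $r_i=\pm1$ on $\Pi^\pm$. A nonempty set $S$ is *balanced* for $r$ if $|S|\le n$ and $|r(S)|\le8$. Put $\eta_1=N^{-10}$ and $\eta_2=N^{-30}$.

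**Proposition 1.** *With probability $1-o(1)$ the following holds. For every admissible $r$, balanced $S$, sign $s=\pm1$ and $\eta\in\{\eta_1,\eta_2\}$, there is a trap $u$ for $sr$ such that*
$$\eta\le s\langle r,F(u)\rangle\le4\eta,\qquad F(u)=\omega t\,(\mathbf 1_S+E),$$
*where $E$ is supported on $S\cup\Pi$, $\|E\|_\infty\le C/\omega$ and $\|E\|_1\le Cn/\omega$.*

The proof occupies Section 4. We will use the consequences
$$1\le\|F(u)\|\le2\omega t\sqrt n\le\sqrt d,\qquad |\langle e,E\rangle|\le\frac C\omega\|e_{S\cup\Pi}\|_{(n)}.\tag{2}$$

### 3.3 Constructing the minimum

The rest of this section is deterministic and assumes the conclusion of Proposition 1. We choose the residual first and the network afterwards.

**Lemma 2.** *For $y,\hat y$ as in Theorem 1, there is a vector $f_0$ such that $r=f_0-y$ is admissible, $\langle r,f_0\rangle=0$ and $\|f_0-\hat y\|^2\le\varepsilon N/4$. Moreover, $|(f_0)_i|\ge1/N$ for at least $(1-\varepsilon)N$ indices $i\notin\Pi$.*

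*Proof.* The equation $\langle f,f-y\rangle=0$ says that $\|f-y/2\|=\|y\|/2$.

Replace $\hat y_i$ by $y_i\pm1$ on $\Pi^\pm$. Off the pool, replace every entry of absolute value below $1/N$ by $1/N$. Write the result as $y/2+q$. Then $\|q\|_\infty\le3/2$ and $|\|q\|^2-\|y\|^2/4|\le5\kappa N$. The part of $q$ off the pool has squared norm at least $\varepsilon N/5$.

Let $T$ index the $\lceil\sqrt\kappa N\rceil$ largest $|q_i|$ off the pool. Then $\|q_T\|^2\ge\sqrt\kappa\,\varepsilon N/5\ge5\kappa N$. So multiplying $q_T$ by a suitable number in $[0,\sqrt2]$ makes $\|q\|=\|y\|/2$.

Take $f_0=y/2+q$. It differs from $\hat y$ by at most $3$ on $\Pi\cup T$, a set of size at most $2\sqrt\kappa N$, and by at most $2/N$ elsewhere. All the claims follow. ∎

Fix this $f_0$ and $r$, and note that $\|f_0\|\le N$.

**Lemma 3.** *Let $I$ be $\{1,\dots,N\}$ or $\Pi$. If $e$ is supported on $I$ and $\langle e,r\rangle=0$, then some balanced $S\subset I$ has $|e(S)|\ge c_\kappa\|e\|_{(n)}$.*

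*Proof.* Take $q$ supported on $I$ that attains $\|e\|_{(n)}$, and let $q'=q-\langle q,r_I\rangle r_I/\|r_I\|^2$. Then
$$\langle e,q'\rangle=\|e\|_{(n)},\qquad \langle r,q'\rangle=0,\qquad \|q'\|_\infty\le2,\qquad \|q'\|_1\le C_\kappa n.$$
The positive and negative parts of $q'$ have the same inner product with $r$. Add to both the same nonnegative multiple of $\mathbf 1_{\Pi^+}$ or $\mathbf 1_{\Pi^-}$ so that this inner product vanishes. After division by a constant $C_\kappa$, both vectors lie in the polytope
$$\Big\{q\in[0,1]^I:\ \sum_iq_i\le n,\ \langle r,q\rangle=0\Big\}.$$
So some vertex $q^*$ of this polytope has $|\langle e,q^*\rangle|\ge\|e\|_{(n)}/(2C_\kappa)$.

A vertex has at most two fractional coordinates. Hence $\{i:q_i^*=1\}$ is balanced or empty. Singletons are also balanced. One of these at most three sets carries a third of $|\langle e,q^*\rangle|$. ∎

We form two finite dictionaries of signed features $V=sF(u)$, choosing one trap from Proposition 1 for each pair $(s,S)$:

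- $\mathcal D_1$ uses $\eta_1$ and all balanced $S$.
- $\mathcal D_2$ uses $\eta_2$ and only the balanced $S$ with $|S\setminus\Pi|\le1$.

The first dictionary approximates $f_0$ with few neurons. The second approximates it more accurately but needs many neurons. We measure accuracy by the excess loss
$$\mathcal E(f)=\|f-y\|^2-\|r\|^2=\|f-f_0\|^2+2\langle r,f\rangle.\tag{3}$$
Both terms on the right are nonnegative when $f$ is a nonnegative combination of dictionary elements.

**Lemma 4.** *Some nonnegative combination of at most $\lceil N\log^3N/d\rceil$ elements of $\mathcal D_1$ has $\mathcal E\le N^{-7}$. Some nonnegative combination of elements of $\mathcal D_2$ has $\mathcal E\le N^{-25}$.*

*Proof.* We use matching pursuit (Mallat and Zhang, 1993). Suppose that every $e\perp r$ admits $V\in\mathcal D_l$ with $\langle e,V\rangle\ge\beta\|e\|\|V\|$. Let $P$ be the projection onto $r^\perp$. Start from $e=f_0$ and repeat
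$$e\leftarrow e-\alpha PV,\qquad \alpha=\langle e,V\rangle/\|V\|^2\in[0,N].$$
Each step multiplies $\|e\|^2$ by at most $1-\beta^2$. After $k$ steps, the sum $f$ of the vectors $\alpha V$ satisfies $\langle r,f\rangle\le4kN\eta_l$. Therefore
$$\mathcal E(f)\le N^2e^{-\beta^2k}+(4kN\eta_l)^2+8kN\eta_l.\tag{4}$$

For $\mathcal D_1$, Lemma 3 together with (1) and (2) gives $\beta^2\ge c_\kappa n/N$. With $k=\lceil N\log^3N/d\rceil\le N$ we have $\beta^2k/\log N\to\infty$, and (4) gives the first claim.

For $\mathcal D_2$, write $e=\alpha_0r+e'$ with $\langle e'_\Pi,r\rangle=0$. Then $|\alpha_0|\le\|e\|\le\|e'\|$. If the largest $|e'_i|$ off the pool is at least $\|e'_\Pi\|_{(n)}$, take $S=\{i\}$. Otherwise apply Lemma 3 to $e'_\Pi$ with $I=\Pi$.

In both cases (2) yields $V\in\mathcal D_2$ with $\langle e',V\rangle\ge c_\kappa\|e'\|_\infty\ge c_\kappa\|e\|/\sqrt N$. Since $|\alpha_0\langle r,V\rangle|\le4\eta_2\|e\|$ and $\|V\|\le\sqrt d$, we may take $\beta=1/N$. Now use (4) with $k=N^3$. ∎

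*Proof of Theorem 1.* Let $\mathcal E_k$ be the minimum of $\mathcal E$ over nonnegative combinations of at most $k$ elements of $\mathcal D_1\cup\mathcal D_2$. It is attained, since these combinations form a finite union of closed cones. As in the construction of valleys by Venturi et al. (2019), we show that each extra neuron strictly helps.

Consider a combination $f$ with $\mathcal E(f)\le N^{-25}$. By (3), $\|f-f_0\|\le N^{-12}$, and the coefficients of the elements of $\mathcal D_1$ sum to at most $N^{-15}$. So every $i\notin\Pi$ with $|(f_0)_i|\ge1/N$ lies in the support of an element of $\mathcal D_2$ used by $f$. Each such element has at most one nonzero coordinate off the pool. Hence $f$ uses at least $(1-\varepsilon)N$ elements.

Since $m\le(1-\varepsilon)N$, it follows that $\mathcal E_{m-1}>N^{-25}$. By Lemma 4, a combination $f$ attaining $\mathcal E_{m-1}$ does not minimize the convex function $\mathcal E$ over the cone generated by the dictionaries. It satisfies $\langle f-y,f\rangle=0$ by scaling, so some element $V$ has $\langle f-y,V\rangle<0$. Adding a small multiple of $V$ shows that $\mathcal E_m<\mathcal E_{m-1}$.

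Now let $f=\sum_j\alpha_js_jF(u_j)$ attain $\mathcal E_m$. It has exactly $m$ positive coefficients. Its features are linearly independent, since otherwise Carathéodory's theorem would remove one. Optimality in the coefficients gives $\langle r',F(u_j)\rangle=0$ for $r'=f-y$. Finally, (3) and Lemma 4 give
$$\|r'-r\|^2=\|f-f_0\|^2\le\mathcal E_m\le N^{-7}.$$
Thus each $u_j$ is pinned by $s_jr'$, and Lemma 1 applies with $a_j=s_j\alpha_j$. The loss is positive because $\|r\|^2\ge|\Pi|$, and $\|f-\hat y\|^2\le\varepsilon N$ by Lemma 2. ∎

## 4 Existence of traps

In this section we prove Proposition 1. A trap will be a hyperplane that cuts off $S$, about $3d/2$ pool points, and nothing else. The guiding heuristic is that a Gaussian sample has roughly $t^d$ hyperplanes of this depth, as in the count of facets of Gaussian polytopes (Raynaud, 1970), while our conditions cost only a factor $\omega^{-O(d)}$.

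The sign $s=-1$ reduces to $s=1$ by exchanging $\Pi^+$ and $\Pi^-$, so we take $s=1$.

### 4.1 Reduction to a single request

Let $X$ be the matrix with rows $x_i$. With probability $1-o(1)$ the following hold.

- **(G1)** $\|x_i\|^2\le1.01d$ for all $i$.
- **(G2)** For all $|T|\le2n$, the singular values of $X_T/\sqrt d$ are $1+O(\omega^{-3/2})$.
- **(G3)** Every half-space $H$ contains at most $2N\gamma(H)+d^2$ inputs.

The first two follow from Gaussian concentration and a union bound, since $n\log N/d=O(\omega^{-3})$. The third is the relative Vapnik–Chervonenkis inequality (Anthony and Shawe-Taylor, 1993), which gives $Cd\log N$ in place of $d^2$.

The next lemma is the dual certificate of Candès and Tao (2005).

**Lemma 5.** *Under (G2), for every $|S|\le n$ there is $v$ with $\|v\|\le C\omega^{-1/2}$, $x_i\cdot v=\omega t$ on $S$, and $|x_i\cdot v|\le Ct\omega^{-1/2}$ off $S$.*

*Proof.* Split $\mu\in\mathbb R^N$ into blocks $\mu^0,\mu^1,\dots$ of $n$ entries, in decreasing order of magnitude. Then $\sum_{k\ge1}\|\mu^k\|\le\|\mu\|_1/\sqrt n$. Expanding $\langle X^\top\mu^0,X^\top\mu\rangle$ and using (G2) gives
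$$\|\mu^0\|\le C\|X^\top\mu\|/\sqrt d+C\omega^{-3/2}\|\mu\|_1/\sqrt n .$$
Since $\|\mu_S\|_1\le\sqrt n\|\mu^0\|$, we obtain
$$\|\mu_S\|_1\le C\sqrt{n/d}\,\|X^\top\mu\|+C\omega^{-3/2}\|\mu_{S^c}\|_1.$$
The right side is the support function of the convex set
$$\{Xv+q:\ \|v\|\le C\sqrt{n/d},\ q_S=0,\ \|q\|_\infty\le C\omega^{-3/2}\}.$$
This set therefore contains $\mathbf 1_S$. Multiply the resulting $v$ by $\omega t$. ∎

Round $v$ and $r_S$ to the grid $N^{-40}\mathbb Z$. This produces a *request*: a tuple $(S,v,r_S,\eta)$ with entries on the grid and
$$|S|\le n,\qquad\|v\|\le\omega^{-1/3},\qquad\|r_S\|_\infty\le4,\qquad|r(S)|\le9 .$$
There are $e^{O(d\log N)}\le e^{d^2}$ possible requests, and their list does not depend on the data.

Call a point $x$ *tame* if $\|x\|^2\le1.01d$ and $|x\cdot v|\le t\omega^{-1/4}$. Gaussian tail bounds give $N\gamma(\text{not tame})=o(1)$. Under (G1) and (G2), for a request obtained by rounding, all inputs outside $S$ are tame, and
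$$|x_i\cdot v-\omega t|\le1/N,\quad\|x_i\|^2\le1.01d\quad(i\in S),\qquad\|X_S\|\le2\sqrt d.\tag{5}$$

From now on we fix a request and condition on a value of $X_S$ satisfying (5). The other inputs remain independent with law $\gamma$. Put
$$Q=\sum_{i\in S}r_ix_i,\qquad\text{so that}\qquad\|Q\|\le8\sqrt{nd}\le d/t .$$
All estimates below are uniform in the request and in $X_S$.

### 4.2 Constructing a trap

We first generate an artificial configuration of points that would form a trap. Its index set is $\mathcal K=B\cup A^-\cup A^+$, where $|B|=|A^-|=d$ and $|A^+|=\lfloor d/2\rfloor$. Write $A=A^-\cup A^+$ and $K=|\mathcal K|$.

1. Draw independent $G_0,G_1\sim\gamma$ and put
$$w_0=v+\sqrt{(4/5-\|v\|^2)/d}\;G_0,\qquad w=w_0+G_1/\sqrt{5d}.$$

2. Put $\lambda_i=\pm1$ on $A^\pm$. On $B$, draw the $\lambda_i$ independently and uniformly from $[1/4,3/4]$. Then add a common constant to the $\lambda_i$ on $B$ so that
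$$\sum_{i\in\mathcal K}\lambda_i+r(S)=0.\tag{6}$$

3. Draw $\ell$ uniformly from $[2\eta,3\eta]$. Put $z_i=0$ on $B$. Draw the other $z_i$ independently and uniformly, from $[h,2h]$ on $A^-$ and from $[5h/2,7h/2]$ on $A^+$. Then add a multiple of $\lambda_A$ to $z_A$ so that
$$\sum_{i\in A}\lambda_iz_i+\sum_{i\in S}r_i(x_i\cdot w-t)=\ell.\tag{7}$$

4. Let $Q^\perp$ be the projection of $Q$ onto $w^\perp$. Draw standard Gaussian vectors $\zeta_i\in w^\perp$ conditioned on
$$\sum_{i\in\mathcal K}\lambda_i\zeta_i+Q^\perp=0.\tag{8}$$

The configuration consists of the points $\xi_i=(t+z_i)w/\|w\|^2+\zeta_i$. Equations (6)–(8) give
$$\sum_{i\in\mathcal K}\lambda_i\tilde\xi_i+\sum_{i\in S}r_i\tilde x_i=\big(\ell w/\|w\|^2,\,0\big).\tag{9}$$

Let $\Xi_J$ be the matrix with rows $\xi_i$, $i\in J$. Fix $i_0\in B$, and let $D$ be the square matrix with rows $\zeta_i-\zeta_{i_0}$, $i\in B\setminus\{i_0\}$, in an orthonormal basis of $w^\perp$.

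For a small absolute constant $c_0$, call the outcome *regular* if the following hold.

- **(R1)** $\|w\|^2$, $\|w_0\|^2$ and $w\cdot w_0$ are within $d^{-1/3}$ of $1$, $4/5$ and $4/5$ respectively. Also $|x_i\cdot(w-v)|\le t/2$ on $S$.
- **(R2)** $\lambda_i\in[1/8,7/8]$ on $B$, and $z_i\in[h/2,4h]$ on $A$.
- **(R3)** $0.7t\le\xi_i\cdot w_0\le0.9t$ and $|\zeta_i\cdot Q|\le d$ for all $i$.
- **(R4)** For $|J|\le c_0d$, the eigenvalues of $\Xi_J\Xi_J^\top$ lie in $[d/4,\,2d+2|J|t^2]$.
- **(R5)** $|\det\Xi_B|\ge|\det D|\ge(c_0d)^{d/2}$ and $\|\Xi_B^{-1}\|\le d^5$.

In a regular outcome, $\xi$ determines $w,z,\zeta,\lambda$ and $\ell$.

**Lemma 6.** *The outcome is regular with probability $1-o(1)$.*

*Proof.* (R1) is Gaussian concentration.

For (R2), the constant added in step 2 is $O_{\mathbb P}(d^{-1/2})$. Before the correction in step 3, the left side of (7) is $O_{\mathbb P}(h\sqrt d+\omega t+\|Q\|/\sqrt d)=o_{\mathbb P}(hd)$. So each $z_i$ moves by $o_{\mathbb P}(h)$.

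Now condition on $w_0,w,\lambda,z$ satisfying (R1) and (R2), and put $\Lambda=\sum_i\lambda_i^2\in[d,5d/2]$. With independent standard Gaussians $g_i\in w^\perp$, we can write
$$\zeta_i=g_i-\lambda_i\bar g,\qquad\bar g=\Big(\sum_k\lambda_kg_k+Q^\perp\Big)\Big/\Lambda.$$
So $\zeta_i$ has covariance at most $I$ and a mean of norm at most $1/t$. Also $\xi_i\cdot w_0=(0.8+o(1))t+\zeta_i\cdot w_0$. Each inequality in (R3) thus fails with probability at most $p^c$, and $Kp^c=o(1)$.

For (R4), we have $\|\bar g\|\le3$ with high probability. If $c_0$ is small, a union bound shows that every matrix $(g_i)_{i\in J}$ with $|J|\le c_0d$ has singular values in $[0.9\sqrt d,1.1\sqrt d]$. Passing from $g_i$ to $\zeta_i$ changes them by at most $3\sqrt{c_0d}$. Passing from $\zeta_i$ to $\xi_i$ adds to the Gram matrix a positive semidefinite matrix of norm at most $2|J|t^2$.

For (R5), the columns of $(\zeta_i)_{i\in B}$ are independent Gaussians with covariance $I-\lambda_B\lambda_B^\top/\Lambda\succeq\frac25I$. The columns of $D$ are then also independent Gaussians with covariance at least $\frac25I$. By Anderson's inequality, the distance from such a column to a fixed subspace of codimension $k$ satisfies $\mathbb E[\mathrm{dist}^{-1/2}]\le Ck^{-1/4}$. Exposing the columns one at a time gives
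$$\mathbb E|\det D|^{-1/2}\le C^d((d-1)!)^{-1/4}.$$
Markov's inequality gives the bound on $\det D$ for small $c_0$. Moreover, $|\det\Xi_B|=(t/\|w\|)|\det D|$.

Each column of $D$ is within $d^{-2}$ of the span of the others with probability $O(d^{-2})$. Hence $\|D^{-1}\|\le d^3$ with high probability. Subtracting row $i_0$ from the other rows makes $\Xi_B$ block triangular with diagonal blocks $t/\|w\|$ and $D$. This gives $\|\Xi_B^{-1}\|\le d^5$. ∎

An *embedding* is an injection $\iota:\mathcal K\to\Pi\setminus S$ that sends $B\cup A^+$ into $\Pi^+$ and $A^-$ into $\Pi^-$. Write $x_\iota=(x_{\iota(i)})_{i\in\mathcal K}$ and $\operatorname{cap}(w)=\{x:x\cdot w\ge t\}$.

**Lemma 7.** *Suppose that $x_\iota$ is a regular configuration, and that no input with index outside $S\cup\iota(\mathcal K)$ lies in $\operatorname{cap}(w)$. Then $u=(w,t)$ satisfies the conclusion of Proposition 1 for every admissible $r$ that rounds to the request.*

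*Proof.* The active inputs are those in $S\cup\iota(A)$, and the inputs on the hyperplane are those in $\iota(B)$. The feature is $\omega t+O(t)$ on $S$ and at most $4h$ on $\iota(A)$. Since $dh/(\omega t)\le2n/\omega$, the bounds on $E$ follow. By (7), $\langle r,F(u)\rangle=\ell+O(dN^{-40})$, which lies in $[\eta,4\eta]$.

Let $\|r'-r\|\le1/N$ and $\langle r',F(u)\rangle=0$. Consider
$$Y=\sum_{i\in S\cup\iota(A)}r'_i\tilde x_i+\sum_{i\in B}\lambda_i\tilde x_{\iota(i)}.$$
By (9), $\|Y\|\le Cd/N$. Also $Y\cdot u=\langle r',F(u)\rangle=0$, so $Y=\sum_{i\in B}\mu_i\tilde x_{\iota(i)}$ for some $\mu$. By (R5), $\|\mu\|\le Cd^6/N=o(1)$. The multipliers $\lambda_i-\mu_i$ lie in $(0,r'_{\iota(i)})$, so $r'$ pins $u$. ∎

### 4.3 Finding the trap in the data

We use a weighted second moment. It rests on the fact that the law of $\xi$ has small marginals, in the spirit of the spread measures of Mossel et al. (2022).

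The emptiness of two overlapping caps is correlated. To account for this, define
$$W(w,w')=\exp\big(2N\gamma(\operatorname{cap}(w)\cap\operatorname{cap}(w'))\big)$$
when both $\|w\|^2$ and $\|w'\|^2$ are within $d^{-1/3}$ of $1$, and $W=0$ otherwise. For such $w$ we have $\gamma(\operatorname{cap}(w))\le2p$, because $t^2d^{-1/3}\to0$. Hence $W\le e^{4d}$.

**Lemma 8.** *Let $w$ be Gaussian on an affine subspace of dimension at least $d/2$, with variance $1/(5d)$ in each of its directions. Then $\mathbb EW(w,w')\le1+o(1)$, uniformly in $w'$.*

*Proof.* A point in both caps satisfies $x\cdot(w+w')\ge2t$. Therefore
$$\log W\le Cdt\exp(-t^2\|w-w'\|^2/8).$$
Also $\mathbb P(\|w-w'\|\le a)\le(Ca)^{d/2}$ for small $a$. Choose an absolute $a_0$ for which this bound is at most $e^{-d}$.

Distances below $t^{-1/2}$ contribute at most $e^{4d}(Ct^{-1/2})^{d/2}=o(1)$. Distances between $t^{-1/2}$ and $a_0$ contribute at most $e^{o(d)-d}$. At larger distances, $\log W\le dp^c=o(1)$. ∎

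Fix $w_0$. Let $\rho$ be the density, relative to $\gamma^{\mathcal K}$, of the conditional law of $\xi$ restricted to regular outcomes. The proof of the next lemma also shows that this density exists. We take it to vanish off the regular configurations.

**Lemma 9.** *For every $w'$ and every $J\subset\mathcal K$ of size $j$, the marginal of $\rho(\xi)W(w(\xi),w')$ on the coordinates in $J$ is at most $M_j$, where $M_0=1+o(1)$ and*
$$M_j=\begin{cases}\big(C/(tp)\big)^j\,e^{-c\min(jt^2,\,d)},&1\le j\le c_0d,\\[2pt] p^{-j}\,t^{-c_0d/2},&j>c_0d.\end{cases}$$

*Proof.* The case $j=0$ is Lemma 8. Given $w$, the heights $z$ and the vectors $\zeta$ are independent. We bound their densities and then integrate over $w$.

*The heights.* Condition on $\ell$ and on the uniform variables of step 3 with index outside $J$. If $J\cap A\ne A$, then $z_{J\cap A}$ is an affine image of the remaining uniform variables, with determinant $1-|J\cap A|/|A|$. If $J\supset A$, condition instead on just one of the uniform variables and use the randomness of $\ell$. This gives the density bound $|A|h^{1-|A|}/\eta$.

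So the density of $z_{J\cap A}$ is at most $2h^{-|J\cap A|}$ when $j\le c_0d$. It is always at most $e^dh^{-|J\cap A|}$.

*The vectors $\zeta$, for $j\le c_0d$.* Put $\Lambda_J=\sum_{i\notin J}\lambda_i^2$. Given $\lambda$, the density of $\zeta_J$ relative to the standard Gaussian is
$$\Big(\frac{\Lambda}{\Lambda_J}\Big)^{\frac{d-1}2}\exp\Big(\frac{\|Q^\perp\|^2}{2\Lambda}-\frac{\|Q^\perp+\sum_{i\in J}\lambda_i\zeta_i\|^2}{2\Lambda_J}\Big).$$
By (R2), $\Lambda(1-j/d)\le\Lambda_J\le\Lambda$. By (R3), $|Q\cdot\sum_J\lambda_i\zeta_i|\le jd$. So the density is at most $e^{2j}$ on regular outcomes.

*The vectors $\zeta$, for general $j$.* The vector $(\lambda_i)_{i\in B\setminus\{i_0\}}$ has density at most $d2^d$. Equation (8) determines it from $\zeta$, with Jacobian $|\det D|$. After averaging over $\lambda$, the density of the whole family $\zeta$ on regular outcomes, relative to the standard Gaussian, is therefore at most
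$$\frac{d2^d\,(2\pi\Lambda)^{(d-1)/2}\,e^{\|Q\|^2/(2\Lambda)}}{|\det D|}\le e^{Cd}.$$
Every marginal obeys the same bound.

*Integrating over $w$.* By (R1) and $th\to0$, the density of $\mathcal N(0,\|w\|^2)$ on $[t,t+4h]$ is at least $tp/2$. Compare with independent $w$ and $\xi_J\sim\gamma^J$, and disintegrate over the values $\xi_i\cdot w$. This bounds the marginal at a point $\xi_J$ by
$$\Theta_j\Big(\frac2{tp}\Big)^jh^{-|J\cap A|}\;\mathbb E_w\Big[W\prod_{i\in J\cap B}\delta(\xi_i\cdot w-t)\prod_{i\in J\cap A}\mathbf 1\{0\le\xi_i\cdot w-t\le4h\}\Big].\tag{10}$$
Here $\Theta_j=2e^{2j}$ for $j\le c_0d$, and $\Theta_j=e^{Cd}$ otherwise. The expectation is over $w\sim\mathcal N(w_0,I/(5d))$ with $\xi_J$ fixed. The Dirac factors stand for the density of $\Xi_{J\cap B}w$ at $t\mathbf 1$, multiplied by the corresponding conditional expectation. We may assume that $\xi_J$ extends to a regular configuration, since otherwise the marginal is zero.

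Suppose $j\le c_0d$. The vector $\Xi_Jw$ is Gaussian with covariance $\Xi_J\Xi_J^\top/(5d)$, and by (R3) the entries of its mean are at most $0.9t$. By (R4), its density on $[t,t+4h]^J$ is at most
$$C^j\exp\Big(-\frac{5d\,j\,(0.1t)^2}{4d+4jt^2}\Big)\le C^je^{-c\min(jt^2,d)}.$$
Lemma 8 bounds the conditional expectation of $W$ given $\Xi_Jw$ by $2$. Integrating over the coordinates in $J\cap A$ gives a factor $(4h)^{|J\cap A|}$. This proves the first bound.

Suppose $j>c_0d$. If $|J\cap B|>c_0d$, let $J_0=J\cap B$. Otherwise choose $J_0$ with $J\cap B\subset J_0\subset J$ and $|J_0|=\lfloor c_0d\rfloor$. In both cases
$$\det(\Xi_{J_0}\Xi_{J_0}^\top/d)\ge e^{-Cd}.$$
In the second case this follows from (R4). In the first it follows from (R5), the bound $\|\xi_i\|^2\le3d$, and the inequality
$$(\det\Xi_B)^2\le\det(\Xi_{J_0}\Xi_{J_0}^\top)\prod_{i\in B\setminus J_0}\|\xi_i\|^2.$$
So $\Xi_{J_0}w$ has density at most $e^{Cd}$. Drop the indicators outside $J_0$ and use $W\le e^{4d}$. Then (10) is at most
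$$e^{Cd}(tp)^{-j}h^{-(j-|J_0|)}\le e^{Cd}\,\omega^{3K}\,p^{-j}\,t^{-|J_0|}\le p^{-j}t^{-c_0d/2},$$
because $\omega=\log t$. ∎

Let $H=\{x:x\cdot w_0\ge0.7t\}$. When $\rho(x_\iota)>0$, put $U_\iota=H\cap\operatorname{cap}(w(x_\iota))$ and
$$Z_\iota=\rho(x_\iota)\,\frac{\mathbf 1\{x_i\notin U_\iota\text{ for all }i\notin S\cup\iota(\mathcal K)\}}{(1-\gamma(U_\iota))^{N-|S|-K}}.$$
Otherwise put $Z_\iota=0$. Let $Z$ be the average of $Z_\iota$ over all embeddings. By (R3), these variables depend only on the inputs that lie in $H$.

**Lemma 10.** *$Z\to1$ in probability.*

*Proof.* By Lemma 6, $\mathbb EZ=1-o(1)$.

Fix $w_0$ and two embeddings whose images share $j$ indices. We have
$$1-\gamma(U_\iota\cup U_{\iota'})\le(1-\gamma(U_\iota))(1-\gamma(U_{\iota'}))\big(1+2\gamma(U_\iota\cap U_{\iota'})\big),$$
and $Kp=o(1)$. Integrating out the inputs outside the two images therefore bounds $Z_\iota Z_{\iota'}$ by
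$$(1+o(1))\,\rho(x_\iota)\,\rho(x_{\iota'})\,W\big(w(x_\iota),w(x_{\iota'})\big).$$
Next integrate over the inputs used only by $\iota$, and then over $x_{\iota'}$. Lemma 9 gives $\mathbb E[Z_\iota Z_{\iota'}]\le(1+o(1))M_j$.

Two random embeddings share $j\ge1$ indices with probability at most
$$\binom Kj\Big(\frac{2K}{\kappa N}\Big)^j\le(C_\kappa dp/j)^j.$$
Multiplied by $M_j$, this is at most

- $(C_\kappa de^{-ct^2})^j$ for $j\le d/t^2$;
- $(C_\kappa d/(jt))^je^{-cd}\le e^{C_\kappa d/t-cd}$ for $d/t^2<j\le c_0d$;
- $C_\kappa^d\,t^{-c_0d/2}$ for $j>c_0d$.

These terms sum to $o(1)$. Hence $\mathbb EZ^2\le1+o(1)$, and Chebyshev's inequality finishes the proof. ∎

A *trial* is the following procedure, applied to the inputs outside $S$.

1. Draw $w_0$. Give up if $|\|w_0\|^2-4/5|>d^{-1/3}$.
2. Reveal the inputs in $H$. Give up if $Z<1/2$.
3. Select $\iota$ with probability proportional to $Z_\iota$, and reveal the inputs in its cap.

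The trial *succeeds* if the selected embedding satisfies the hypothesis of Lemma 7.

**Lemma 11.** *On independent Gaussian inputs, a trial succeeds with probability $1-o(1)$. Each of the two half-spaces it examines has $\gamma$-measure at most $p^{0.6}$, and contains any fixed tame point with probability at most $p^{0.6}$.*

*Proof.* We have $\gamma(H)\le p^{0.49/0.8-o(1)}$, and the cap has measure at most $2p$. For a tame $x$, the variable $x\cdot w_0$ has mean $o(t)$ and variance at most $0.808$. So $\mathbb P(x\in H)\le p^{0.49/0.808-o(1)}\le p^{0.6}$.

Selection happens only when $Z\ge1/2$. So the probability of selecting an embedding with a given property is at most twice the expected contribution of such embeddings to $Z$. In particular, the selected cap contains a tame $x$ with probability at most $2\mathbb P(x\cdot w\ge t)\le p^{0.6}$, where $w$ is drawn as in Section 4.2.

For the same reason, an input lies in the part of the selected cap outside $H$ with probability at most $4N\sup\gamma(\operatorname{cap}(w)\setminus H)$, the supremum being over $w,w_0$ satisfying (R1). For these and $x\sim\gamma$, the variable $x\cdot w_0$ equals $(0.8+o(1))\,x\cdot w$ plus an independent centered Gaussian of variance at most $1$. So the probability in question is at most $Cdp^c=o(1)$. Lemma 10 completes the proof. ∎

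### 4.4 Repeating the trial

A failure probability of $o(1)$ is too large for a union bound over requests. However, a trial reveals only a small part of the data, so it can be repeated many times.

*Proof of Proposition 1.* Run $d^3$ trials on the actual inputs, with fresh auxiliary randomness each time. Stop and declare the run *void* if a revealed input is not tame, or if an examined half-space contains more than $3Np^{0.6}$ inputs.

Condition on the history before some trial of a run that is not yet void. Let $R$ be the union of the half-spaces examined so far. Then $\gamma(R)\le2d^3p^{0.6}$, and at most $6d^3Np^{0.6}$ inputs have been revealed. The unrevealed inputs are independent with law $\gamma(\cdot\mid R^c)$.

We couple the data with a fresh Gaussian sample $(x_i')$. For an unrevealed index, let $x_i=x_i'$ if $x_i'\notin R$, and otherwise draw $x_i$ independently from $\gamma(\cdot\mid R^c)$. Run the trial on both samples with the same auxiliary randomness. Let $H$ and $H'$ be the half-spaces examined on the fresh sample.

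If the trial succeeds on the fresh sample, it also succeeds on the actual data, unless some index with $x_i\ne x_i'$ has $x_i'\in H$ or $x_i\in H\cup H'$. By Lemma 11, and because $H$ is independent of the fresh sample, this exception has probability at most

- $3p^{0.6}$ for each revealed index;
- $5\gamma(R)p^{0.6}+\gamma(\text{not tame})$ for each unrevealed index.

The total is at most
$$Cd^3Np^{1.2}+o(1)=Cd^4p^{0.2}+o(1)=o(1).$$
So each trial succeeds with conditional probability at least $1/2$. The probability that the run is not void and has no success is at most $2^{-d^3}$.

Take a union bound over the at most $e^{d^2}$ requests. With probability $1-o(1)$, every request satisfying (5) has a void run or a success. Under (G1)–(G3), a request obtained from Lemma 5 satisfies (5), and its run cannot be void. Lemma 7 then provides the required trap. ∎

## 5 Discussion

For ReLU networks on Gaussian inputs, neither high dimension nor a large excess of parameters confines the strict local minima to a low band. Structure in the labels does not help either, since Theorem 1 covers all bounded non-degenerate labelings at once. The minima come from the kinks of the empirical loss, which the smooth spin-glass model does not have.

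The result has limits. It needs $N\ge d^{C_0}$ for a large constant that we did not optimize, and its asymptotics are slow. We expect the conclusion to hold for much smaller $N$, but we have not proved this. The theorem also does not say where most local minima lie, or whether gradient descent from a random start ever reaches a bad one. It does show that, in this regime, an explanation of successful training cannot rest on the absence of high local minima and has to account for how they are avoided.
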